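# The price of missing signs in minimax dual control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much disturbance attenuation is lost when a deterministic policy controls a known linear plant from the entrywise magnitudes of its outputs. Consider plants of order $n$ whose norms, and whose controllability and observability horizons and margins, are bounded in terms of a number $\kappa\ge2$. We prove that the worst-case optimal $\ell_2$-gain over this class is
$$\exp\Big(\Theta\big(\log\kappa+\sqrt{\log n\,\log\kappa}\,\big)\Big),$$
whereas signed measurements allow a gain polynomial in $\kappa$. For fixed $\kappa$, the loss outgrows every power of $\log n$ but grows more slowly than every positive power of $n$. The lower bound needs no sensor noise, and the upper bound tolerates it.

For an arbitrary plant with $p$ sensors and an output matrix of norm at most one, we turn any stabilizing linear time-invariant controller with gain $\gamma$ from signed measurements into a finite-dimensional controller with gain $O(p^3\gamma^{18})$ from magnitudes. We also prove Kjellqvist's conjecture that no linear time-invariant controller stabilizes the integrator from magnitude measurements.

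## 1 Introduction

We study the discrete-time plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=|Cx_t|+v_t, \tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and the absolute value is taken entry by entry. The matrices are known. An adversary chooses the disturbance $w$ and the sensor noise $v$. A policy is a sequence of deterministic maps
$$u_t=\mu_t(y_0,\dots,y_t). \tag{2}$$
It *achieves gain* $\gamma$ if there is a real-valued function $\beta$ such that
$$\sum_{t=0}^N\big(\|x_t\|^2+\|u_t\|^2\big)\le\gamma^2\sum_{t=0}^N\big(\|w_t\|^2+\|v_t\|^2\big)+\beta(x_0) \tag{3}$$
for all $N$, $x_0$, $w$ and $v$. The infimum of the achievable gains is denoted $\gamma_\star$.

Kjellqvist (2023) treated the case $v=0$ as a minimax dual control problem, and showed that a gain below 4 is achievable for the scalar integrator. Losing one sign is thus cheap. We ask whether losing many is. The natural test case is $B=C=I$ with $\|A\|\le2$. If signs are measured, the feedback $u_t=-Ay_t$ achieves gain 7 in every dimension. Without signs, three difficulties appear.

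1. *Many hypotheses.* Even a noise-free measurement leaves up to $2^n$ candidate states, and Kjellqvist's information state has one entry for each.
2. *Probing is expensive.* An offset $b$ fixes all the signs of $x+b$, for every $\|x\|\le1$, only if $\|b\|\ge\sqrt n$.
3. *Waiting is expensive.* The controller can observe where the state is large and probe only there. By the time the probe acts, $A$ has amplified the uncertainty and moved it to other coordinates.

We determine the outcome of this trade-off for the following class.

**Definition.** Let $\kappa\ge2$. The plant (1) is *$\kappa$-regular* if there is an integer $1\le\nu\le\kappa$ such that $B$, $C$ and $A,\dots,A^\nu$ have norm at most $\kappa$, and the matrices
$$\mathcal C=\begin{bmatrix}B&AB&\cdots&A^{\nu-1}B\end{bmatrix},\qquad \mathcal O=\begin{bmatrix}C^{\mathsf T}&(CA)^{\mathsf T}&\cdots&(CA^{\nu-1})^{\mathsf T}\end{bmatrix}^{\mathsf T}$$
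satisfy $\mathcal C\mathcal C^{\mathsf T}\succeq\kappa^{-2}I$ and $\mathcal O^{\mathsf T}\mathcal O\succeq\kappa^{-2}I$.

Every controllable and observable plant is $\kappa$-regular for some $\kappa$, and the test case is 2-regular. With signed measurements, a $\kappa$-regular plant admits gain $\kappa^{O(1)}$ whatever its order (Section 2.4).

**Theorem 1.** *Let $\Gamma(n,\kappa)$ be the supremum of $\gamma_\star$ over all $\kappa$-regular plants of order $n$, with any numbers of inputs and outputs. There is an absolute constant $c$ such that, for all $n\ge1$ and $\kappa\ge2$,*
$$\tfrac15\Big(\log\kappa+\sqrt{\log n\,\log\kappa}\Big)\le\log\Gamma(n,\kappa)\le c\Big(\log\kappa+\sqrt{\log n\,\log\kappa}\Big).$$
*The lower bound holds for a plant with $B=C=I$ and $A/\kappa$ orthogonal, even if $v=0$.*

So $\gamma_\star$ cannot be bounded in terms of the signed $\mathcal H_\infty$ optimum alone. Yet the factor $\sqrt n$ suggested by the second difficulty can be avoided almost entirely.

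The second theorem needs no regularity. It shows that the loss is governed by the number of sensors, however large the order.

**Theorem 2.** *Let $\|C\|\le1$. Suppose that a finite-dimensional linear time-invariant controller with input $Cx_t+v_t$ stabilizes the plant, with $\mathcal H_\infty$-norm at most $\gamma$ from $(w,v)$ to $(x,u)$. Then a policy (2) achieves gain $c\,p^3\gamma^{18}$ for (1), where $c$ is an absolute constant. Its memory consists of a linear filter of the same order as the given controller, two real numbers and a counter.*

Both upper bounds use nonlinear controllers. The last result shows that linear time-invariant ones do not suffice. Its case $A=B=C=1$ is the conjecture of Kjellqvist (2023).

**Proposition 3.** *Let $p=1$ and $w=v=0$, and let $A$ have a real eigenvalue $\lambda\ge1$. No controller of the form $u_t=\sum_{j=0}^tF_jy_{t-j}$, of finite or infinite order, gives $x_t\to0$ for every $x_0$.*

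### 1.1 Related work

**Control from magnitudes.** Nešić and Sontag (1998) stabilized controllable and observable single-input, single-output plants from the magnitude of the output, with input-to-state stability against observation noise. Kjellqvist (2023) characterized the optimal noise-free policy by dynamic programming and gave the explicit design for the integrator. These are the closest earlier results. Neither determines how the optimal gain grows with dimension, or bounds it by the signed optimum. Coron (1994) showed that $\dot x=u$, $y=x^2$ cannot be stabilized by continuous time-invariant dynamic output feedback; see also Brivadis et al. (2020). Proposition 3 is a discrete-time obstruction in the same spirit.

**Minimax adaptive control.** Rantzer (2021) and Kjellqvist and Rantzer (2024) bounded the gain for finite sets of linear models. Rantzer (2025, 2026) gave explicit solutions for two classes of unknown plants. In his fully actuated problem, which allows randomized inputs, the optimal gain is independent of $n$. Chen and Hazan (2021) proved that controlling a general unknown plant has a cost exponential in the dimension, and our regularity condition resembles their strong controllability. In these works the model is uncertain and the sensor is linear. Here the model is known.

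**Phase retrieval and quantized control.** Adding a known reference before taking magnitudes is the principle of holography and affine phase retrieval (Gao et al., 2018; Barmherzig et al., 2019). The stability of static phase retrieval can deteriorate with dimension (Cahill et al., 2016). In our problem the references are chosen by feedback, their energy is penalized, and the unknown grows between measurements. We rescale the probes to an unknown disturbance level, an idea taken from the zooming controllers of Liberzon and Nešić (2007).

### 1.2 Contributions

The lower bound in Theorem 1 rests on a plant that reveals a hidden index one digit at a time, which lets the adversary keep avoiding the probe. The upper bound rests on a pair of probes, one strong and one weak, that together reduce the *dimension* of the set of plausible states by a large factor. Section 2 proves both bounds. Section 3 proves Theorem 2 and Proposition 3.

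### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the $\ell_2$-norm of a sequence. The entrywise product is $\odot$, and $M^\dagger$ is the pseudoinverse of $M$. For an index set $S$, the vector $z_S$ equals $z$ on $S$ and zero elsewhere. The cardinality of $X$ is $\#X$. An *$r$-net* of $H$ is a subset of $H$ that has a point within distance $r$ of each point of $H$. Logarithms are natural, and constants implied by $O(\cdot)$ are absolute.

By causality, (3) holds with $\beta(x_0)=\gamma^2\|x_0\|^2$ as soon as $\|(x,u)\|\le\gamma\|(x_0,w,v)\|$ for all finitely supported $w$ and $v$. We prove the upper bounds in this form.

## 2 Regular plants

This section proves Theorem 1. Both bounds reflect the same balance. Resolving the uncertainty in $k$ rounds takes probes of relative size $n^{\Theta(1/k)}$, and meanwhile the state grows by a factor $\kappa^{\Theta(k)}$.

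### 2.1 A lower bound

**Proposition 4.** *Let $a\ge1$ and $k\ge1$, let $m\ge2$ be a power of two, and let $n\ge m^k$. There is an orthogonal $U\in\mathbb R^{n\times n}$ such that every gain $\gamma$ achievable for $A=aU$, $B=C=I$ and $v=0$ satisfies*
$$\gamma^2\ge\min\Big\{m-1,\ \sum_{j=0}^ka^{2j}\Big\}.$$

*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $h_1,\dots,h_m$ be an orthonormal basis with entries $\pm m^{-1/2}$, given by a Hadamard matrix. Identify the first $m^k$ coordinates of $\mathbb R^n$ with $(\mathbb R^m)^{\otimes k}$. Define $U$ there by
$$U(h_i\otimes\xi)=\xi\otimes e_i,\qquad \xi\in(\mathbb R^m)^{\otimes(k-1)},$$
and let $U$ be the identity on the remaining coordinates. For $\mathbf i=(i_1,\dots,i_k)$ and $0\le j\le k$, put
$$\phi_j(\mathbf i)=U^j(h_{i_1}\otimes\cdots\otimes h_{i_k})=h_{i_{j+1}}\otimes\cdots\otimes h_{i_k}\otimes e_{i_1}\otimes\cdots\otimes e_{i_j}.$$
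This unit vector is supported on the set $S(i_1,\dots,i_j)$ of tensor coordinates whose last $j$ digits are $i_1,\dots,i_j$. Its entries there have equal magnitude. Hence $|\phi_j(\mathbf i)|$ depends only on $i_1,\dots,i_j$.

Fix a policy satisfying (3), and let $x_0=0$. This determines $u_0$. Fix $\lambda>0$. We choose digits $i_j$, disturbances $w_j$ and vectors $r_j$ for $j=1,\dots,k$, starting from $r_0=0$. We maintain the following property after stage $j$. For *every* completion $\mathbf i$ of $(i_1,\dots,i_j)$, the disturbances $w_0=\lambda\phi_0(\mathbf i)-u_0$ and $w_1,\dots,w_j$ produce
$$x_{l+1}=\lambda a^l\phi_l(\mathbf i)+r_l,\qquad r_l=0\text{ on }S(i_1,\dots,i_l),\qquad 0\le l\le j. \tag{4}$$

This holds for $j=0$. Suppose it holds for some $j<k$. The two terms in (4) have disjoint supports, so $y_0,\dots,y_{j+1}$ do not depend on the completion. Neither does $b=Ar_j+u_{j+1}$. The $m$ sets $S(i_1,\dots,i_j,i)$ are disjoint, so one of them, $S=S(i_1,\dots,i_{j+1})$, satisfies $\|b_S\|^2\le\|b\|^2/m$. Set $w_{j+1}=-b_S$ and $r_{j+1}=b_{S^c}$. Then (4) holds for $j+1$, and
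$$\|r_{j+1}\|^2\ge(m-1)\|w_{j+1}\|^2 .$$

After stage $k$ the index $\mathbf i$ is fixed, and so is $w_0$. With $w_{k+1}=0$ and $N=k+1$, inequality (3) gives
$$\lambda^2\sum_{j=0}^ka^{2j}+(m-1-\gamma^2)\sum_{j=1}^k\|w_j\|^2\le\gamma^2(\lambda+\|u_0\|)^2+\beta(0).$$
If $\gamma^2\le m-1$, drop the second term, divide by $\lambda^2$ and let $\lambda\to\infty$. ∎

**Proof of the lower bound in Theorem 1.** For orthogonal $U$, the plant $(\kappa U,I,I)$ is $\kappa$-regular with $\nu=1$. It has $\gamma_\star\ge\kappa$. Indeed, from $x_0=0$ the adversary can produce $x_1=\lambda\xi$ or $x_1=-\lambda\xi$ for a unit vector $\xi$. Both lead to the same $u_1$, and with $w_1=0$ one of them gives $\|x_2\|\ge\kappa\lambda$. Now let $\lambda\to\infty$ in (3).

Put $s=\sqrt{\log n/(2\log\kappa)}$ and $k=\lfloor s-\frac12\rfloor$. If $k\ge1$, choose a power of two with $\kappa^{2k}+1\le m\le\kappa^{2k+2}$, which is possible since $\kappa\ge2$. Then $m^k\le\kappa^{2k(k+1)}\le\kappa^{2s^2}=n$, and Proposition 4 supplies $U$ with $\gamma_\star\ge\kappa^k$. In all cases,
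$$\frac{\log\Gamma(n,\kappa)}{\log\kappa}\ge\max\{1,s-\tfrac32\}\ge\tfrac27(1+s)\ge\tfrac15(1+\sqrt2\,s).\qquad∎$$

**Remark 5.** The gain is unbounded even without exponential instability. For $a=1$ and $m\ge k+2$, Proposition 4 gives $\gamma_\star\ge\sqrt{k+1}$ with $A$ orthogonal.

### 2.2 Two probes

We first study a single measurement. Fix a noise level $0<\alpha\le1$, and let $H$ be a set of hypotheses in the unit ball of $\mathbb R^q$. After applying a probe $b$ and observing $Y$, the surviving hypotheses are
$$H[b,Y]=\big\{\eta\in H:\ \big\|Y-|\eta+b|\big\|\le\alpha\big\}.$$
For $\varepsilon>0$, call $H$ *$\varepsilon$-parallel* to a subspace $V$ if $\operatorname{dist}(\eta-\eta',V)\le\varepsilon$ for all $\eta,\eta'\in H$.

We use two standard facts about a standard Gaussian vector $g\in\mathbb R^q$ (Boucheron et al., 2013, Chapters 3, 5 and 13).

* *Concentration.* If $f$ is $\Lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\Lambda^2$, and $\mathbb P\{f(g)<\mathbb Ef(g)-\Lambda t\}\le e^{-t^2/2}$ for $t\ge0$.
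* *Sudakov's inequality.* There is an absolute constant $c_0\ge1$ such that every nonempty finite set $X$ with pairwise distances at least $\varepsilon$ satisfies $\varepsilon\sqrt{\log\#X}\le c_0\,\mathbb E\max_{x\in X}\langle g,x\rangle$.

Randomness serves only to show that good probes exist. The resulting policy is deterministic.

In both lemmas below, $H$ lies in the unit ball and is $\varepsilon$-parallel to a subspace $V$ of dimension at most $D$, where $D>0$ is real. Let $P$ be the orthogonal projection onto $V$. Put $\ell_i=P_{ii}$ and $\ell(S)=\sum_{i\in S}\ell_i$, so that $\sum_i\ell_i\le D$. We can write $(Pg)_i=\sqrt{\ell_i}\,\zeta_i$, where the $\zeta_i$ are standard normal but generally dependent.

The first lemma says that a strong probe leaves few distinguishable hypotheses.

**Lemma 6 (Strong probe).** *There is $b\in V$ with $\|b\|\le2\alpha^{-6}$ such that, for every $Y$, the set $H[b,Y]$ has a $2\varepsilon$-net with at most $\exp\big((6c_0\alpha/\varepsilon)^2D\big)$ points.*

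*Proof.* Let $Z=\{i:|\zeta_i|\le\alpha^4\}$. Then $\mathbb E\,\ell(Z)\le\alpha^4D$ and $\mathbb E\|Pg\|^2\le D$. By Markov's inequality, some realization has both $\ell(Z)\le2\alpha^4D$ and $\|Pg\|^2\le4D$. Fix $Z$ and $b=\alpha^{-6}D^{-1/2}Pg$ from this realization. Then $\|b\|\le2\alpha^{-6}$, and $\ell_i\le\alpha^4Db_i^2$ for $i\notin Z$.

Let $\eta,\eta'\in H[b,Y]$, and put $\delta=\eta-\eta'$ and $F=\{i:\max(|\eta_i|,|\eta_i'|)>|b_i|\}$. Since $\sum_{i\in F}b_i^2\le2$, we get
$$\ell(F)\le\ell(Z)+2\alpha^4D\le4\alpha^4D .$$
Outside $F$, the numbers $\eta_i+b_i$ and $\eta_i'+b_i$ do not have opposite signs. Hence $\|\delta_{F^c}\|\le2\alpha$.

Now let $g$ be a fresh Gaussian vector, with its own variables $\zeta_i$. Using $\|\delta\|\le2$ and the Cauchy–Schwarz inequality,
$$\langle g,P\delta\rangle\le2\|(Pg)_F\|+2\alpha\|Pg\|\le2\Big(4\alpha^4D\sum_i\ell_i\zeta_i^4\Big)^{1/4}+2\alpha\|Pg\|. \tag{5}$$
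The right side does not depend on $\eta$ or $\eta'$. By Jensen's inequality, its expectation is at most $(2\cdot12^{1/4}+2)\alpha\sqrt D\le6\alpha\sqrt D$.

Let $\mathcal N\subseteq H[b,Y]$ be finite and nonempty, with pairwise distances greater than $2\varepsilon$. Since $H$ is $\varepsilon$-parallel to $V$, the projections of its points are at least $\varepsilon$ apart. Fix $\eta'\in\mathcal N$ and apply Sudakov's inequality to $\{P(\eta-\eta'):\eta\in\mathcal N\}$. By (5), $\varepsilon\sqrt{\log\#\mathcal N}\le6c_0\alpha\sqrt D$. A largest such $\mathcal N$ is the required net. If $H[b,Y]$ is empty, take the empty net. ∎

The survivors may still differ in every direction of $V$, because the measurement need not show which signs were reversed. There are now so few of them, however, that one weaker probe can be made to work for all pairs at once. It confines the remaining ambiguity to coordinates that the controller can identify.

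**Lemma 7 (Weak probe).** *Let $K\ge1$ and $\alpha\le\varepsilon$. Suppose that $H$ has a $2\varepsilon$-net $\mathcal N$ with at most $\exp(\varepsilon^2D/K^2)$ points. There is $b\in V$ with $\|b\|\le2K$ such that, for every $Y$, the set $H[b,Y]$ is $128\varepsilon$-parallel to a subspace $V'\subseteq V$ of dimension at most $2D/K^2$. The subspace may depend on $Y$.*

*Proof.* If $\#\mathcal N\le1$, take $b=0$ and $V'=\{0\}$. Assume therefore that $M=\#\mathcal N\ge2$. Let $b=KD^{-1/2}Pg$, so that $b_i=\sigma_i\zeta_i$ with $\sigma_i=K\sqrt{\ell_i/D}$. For $\xi\in\mathcal N$, put $S(\xi)=\{i:|\xi_i|>\sigma_i\}$. Since $\|\xi\|\le1$,
$$\ell(S(\xi))\le D/K^2. \tag{6}$$

*Choice of the probe.* For $\xi,\xi'\in\mathcal N$, let
$$\Delta(\xi,\xi')=\big\||\xi+b|-|\xi'+b|\big\|=\Big(\sum_i\min\big\{|\xi_i-\xi_i'|,\,|\xi_i+\xi_i'+2b_i|\big\}^2\Big)^{1/2}.$$
Take $i\notin S(\xi)$. With probability at least $\mathbb P\{\zeta_i\ge1\}>1/9$, we have $|\zeta_i|\ge1$ and $\zeta_i(\xi_i+\xi_i')\ge0$. In that event,
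$$|\xi_i+\xi_i'+2b_i|\ge|\xi_i+\xi_i'|+2|\xi_i|\ge|\xi_i-\xi_i'| .$$
Hence $\mathbb E\Delta^2\ge\frac19\|(\xi-\xi')_{S(\xi)^c}\|^2$.

As a function of $g$, the quantity $\Delta$ is Lipschitz with constant $\Lambda=2K/\sqrt D$. The variance bound gives $\mathbb E\Delta\ge(\mathbb E\Delta^2)^{1/2}-\Lambda$. By concentration, except with probability $M^{-3}$,
$$\Delta\ge\tfrac13\|(\xi-\xi')_{S(\xi)^c}\|-\Lambda\big(1+\sqrt{6\log M}\big).$$
By assumption $\Lambda\sqrt{\log M}\le2\varepsilon$. As $M\ge2$, this gives $\Lambda(1+\sqrt{6\log M})\le8\varepsilon$.

The probability that some ordered pair fails is at most $M^{-1}\le1/2$, and $\mathbb P\{\|b\|>2K\}\le1/4$. We can therefore fix $b$ with $\|b\|\le2K$ and
$$\|(\xi-\xi')_{S(\xi)^c}\|\le3\Delta(\xi,\xi')+24\varepsilon\qquad\text{for all }\xi,\xi'\in\mathcal N. \tag{7}$$

*Locating the ambiguity.* Given $Y$, we may assume that $H[b,Y]$ is nonempty. Fix $\xi\in\mathcal N$ within $2\varepsilon$ of one of its points, and let $S=S(\xi)$. Any $\eta\in H[b,Y]$ is within $2\varepsilon$ of some $\xi'\in\mathcal N$, and then $\Delta(\xi,\xi')\le4\varepsilon+2\alpha\le6\varepsilon$. By (7), $\|(\eta-\xi)_{S^c}\|\le44\varepsilon$. So every difference $\delta$ of two points of $H[b,Y]$ satisfies $\|\delta_{S^c}\|\le88\varepsilon$, and hence $\|(P\delta)_{S^c}\|\le89\varepsilon$.

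*Reducing the dimension.* The quadratic form $z\mapsto\|z_S\|^2$ on $V$ has eigenvalues in $[0,1]$ and trace $\ell(S)$. Let $V'$ be spanned by its eigenvectors with eigenvalue at least $1/2$. By (6), $\dim V'\le2D/K^2$. For $z\in V$,
$$\|z_{S^c}\|^2=\|z\|^2-\|z_S\|^2\ge\tfrac12\operatorname{dist}(z,V')^2 .$$
Taking $z=P\delta$ gives $\operatorname{dist}(\delta,V')\le(1+89\sqrt2)\varepsilon\le128\varepsilon$. ∎

A pair of probes thus divides the dimension by $K^2/2$, while the accuracy deteriorates by a factor independent of $K$.

### 2.3 State estimation

We now alternate the two probes while the unknown evolves.

**Proposition 8.** *Let $E\subseteq\mathbb R^q$ be a subspace of dimension $n$, and let $L:E\to E$ be linear with $\|L\|\le1$. Given an integer $k\ge1$ and $0<\varepsilon\le1$, put*
$$K=2n^{1/(2k)},\qquad \alpha=\frac{(128^{-k}\varepsilon)^2}{6c_0K}. \tag{8}$$
*There is a rule that, for arbitrary data $Y_0,\dots,Y_{2k-1}$, chooses*

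* *probes $b_j\in E$ with $\|b_j\|\le2\alpha^{-6}$, each depending only on $Y_0,\dots,Y_{j-1}$, for $0\le j<2k$;*
* *a final estimate $\hat\eta\in E$ with $\|\hat\eta\|\le1$.*

*If $\eta$ is in the unit ball of $E$ and $\big\|Y_j-|L^j\eta+b_j|\big\|\le\alpha$ for all $j<2k$, then $\|L^{2k}\eta-\hat\eta\|\le\varepsilon$.*

*Proof.* Let $H_0$ be the unit ball of $E$, and let $H_{j+1}=L\big(H_j[b_j,Y_j]\big)$. Since $L$ is a contraction, these sets stay in the unit ball. Moreover, $L$ maps an $r$-net to an $r$-net of the image, and a set $r$-parallel to $V$ to a set $r$-parallel to $LV$.

Put $\varepsilon_i=128^{i-k}\varepsilon$ and $D_i=n(2/K^2)^i$. We choose the probes so that $H_{2i}$ is $\varepsilon_i$-parallel to a subspace of $E$ of dimension at most $D_i$. For $i=0$, take $E$ itself.

Given the claim for $i<k$, choose $b_{2i}$ by Lemma 6. Then $H_{2i+1}$ is still $\varepsilon_i$-parallel to a subspace of $E$ of dimension at most $D_i$. It also has a $2\varepsilon_i$-net of cardinality at most
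$$\exp\big((6c_0\alpha/\varepsilon_i)^2D_i\big)=\exp\Big(\frac{\varepsilon_0^4D_i}{\varepsilon_i^2K^2}\Big)\le\exp\Big(\frac{\varepsilon_i^2D_i}{K^2}\Big).$$
Since $\alpha\le\varepsilon_i$, Lemma 7 supplies $b_{2i+1}$, of norm at most $2K\le2\alpha^{-6}$. This establishes the claim for $i+1$.

Finally, $D_k=2^{-k}<1$, so $H_{2k}$ has diameter at most $\varepsilon_k=\varepsilon$. Let $\hat\eta$ be any of its points, or zero if it is empty. Under the hypothesis of the proposition, $L^j\eta\in H_j$ for every $j\le2k$, which proves the error bound. ∎

### 2.4 Closing the loop

**Proof of the upper bound in Theorem 1.**

*Step 1: Lifting.* Divide time into blocks of length $2\nu$. Let $E$ be the range of $\mathcal O$, and put
$$z_j=\mathcal Ox_{2\nu j},\qquad \bar A=\mathcal OA^{2\nu}\mathcal O^\dagger .$$
During the first half of block $j$, apply zero input and stack the measurements into a vector $\bar y_j$. Then select any $\bar u_j\in E$. During the second half, apply the $\nu$ blocks of $\mathcal C^\dagger\mathcal O^\dagger\bar u_j$ in reverse order. This gives
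$$z_{j+1}=\bar Az_j+\bar u_j+\bar w_j,\qquad \bar y_j=|z_j|+\bar v_j,\qquad \bar w_j\in E. \tag{9}$$

Regularity gives $\|\mathcal O\|\le\kappa^3$, $\|\mathcal O^\dagger\|\le\kappa$, $\|\mathcal C^\dagger\|\le\kappa$, and $\|A^i\|\le\kappa^2$ for $i\le2\nu$. Thus $\|\bar A\|\le a:=\kappa^6$. A block has at most $2\kappa$ steps and the absolute value is 1-Lipschitz, so the same bounds give
$$\|(z_0,\bar w,\bar v)\|\le\kappa^{O(1)}\|(x_0,w,v)\|,\qquad \|(x,u)\|\le\kappa^{O(1)}\|(z,\bar u,w)\|. \tag{10}$$
It therefore suffices to control (9). If signs were measured, $\bar u_j=-\bar A\bar y_j$ would now give gain $\kappa^{O(1)}$, as stated in the introduction.

*Step 2: The policy.* Fix $k\ge1$. Take the rule of Proposition 8 for $L=\bar A/a$ restricted to $E$, with $\varepsilon=1/(4a^{2k+1})$. The policy runs in episodes of $2k+1$ steps, which we index locally by $j=0,\dots,2k$.

At step 0, set $R=2a\|\bar y_0\|$. If $R=0$, apply zero input throughout the episode and put all $b_j=0$. Otherwise, supply the rule with $Y_j=\bar y_{j+1}/(Ra^j)$, put $b_{-1}=0$ and $b_{2k}=-\hat\eta$, and apply
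$$\bar u_j=Ra^j(b_j-Lb_{j-1}).$$
This is causal, since $b_j$ depends only on $\bar y_0,\dots,\bar y_j$. By induction,
$$z_{j+1}=\bar A^{j+1}z_0+Ra^jb_j+\sum_{i=0}^j\bar A^{j-i}\bar w_i,\qquad 0\le j\le2k. \tag{11}$$

*Step 3: One episode.* Let $\omega=\sum_{j=0}^{2k}(\|\bar w_j\|+\|\bar v_j\|)$ and $Q=8a^{2k+1}\alpha^{-6}$. The first measurement gives
$$\big|R-2a\|z_0\|\big|\le2a\omega. \tag{12}$$
The probes are bounded for arbitrary data. So (11) and (12) always give
$$\|z_{j+1}\|,\ \|\bar u_j\|\le Q(\|z_0\|+\omega),\qquad 0\le j\le2k. \tag{13}$$

Suppose first that $2a\omega<\alpha R$. By (12), the vector $\eta=\bar Az_0/R$ lies in the unit ball of $E$. By (11),
$$\big\|Y_j-|L^j\eta+b_j|\big\|\le\omega/R\le\alpha\qquad\text{for }j<2k.$$
Proposition 8, together with (11) and (12), then yields
$$\|z_{2k+1}\|\le a^{2k}(R\varepsilon+\omega)\le\tfrac12\|z_0\|+(a^{2k}+1)\omega .$$
If instead $2a\omega\ge\alpha R$, then (12) gives $\|z_0\|\le2\omega/\alpha$, and we use (13). In both cases,
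$$\|z_{2k+1}\|\le\tfrac12\|z_0\|+3Q\omega/\alpha. \tag{14}$$

*Step 4: Summation.* Let $\boldsymbol\omega$ be the sequence of values of $\omega$ over all episodes, and let $z_0$ again denote the overall initial state. Then $\|\boldsymbol\omega\|\le\sqrt{4k+2}\,\|(\bar w,\bar v)\|$. By (14), the states at the starts of the episodes have $\ell_2$-norm at most $2\|z_0\|+6Q\|\boldsymbol\omega\|/\alpha$. Summing the squares of (13) gives
$$\|(z,\bar u)\|\le O(kQ^2/\alpha)\,\|(z_0,\bar w,\bar v)\| .$$
By (8) and (10), the logarithm of the gain for (1) is therefore $O(k\log\kappa+k^{-1}\log n)$. Take $k=1+\lfloor\sqrt{\log n/\log\kappa}\rfloor$. ∎

## 3 General plants

A plant can have a small signed gain and still have a very large $\kappa$, or no finite $\kappa$ at all. Opening the loop for a whole block may then be too costly. We instead keep a linear controller running and reconstruct its input.

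### 3.1 A polynomial bound

The probe is built with the following form of Bang's lemma (Bang, 1951).

**Lemma 9.** *For vectors $\tau_1,\dots,\tau_M$ in a Euclidean space, there are signs $\sigma_i$ and a vector $g$ with $\|g\|\le M$ such that $\sigma_i\langle\tau_i,g\rangle\ge\|\tau_i\|$ for all $i$.*

*Proof.* Discard the zero vectors and normalize the rest. Choose the signs to maximize the norm of $g=\sum_i\sigma_i\tau_i$. Then $\|g-2\sigma_i\tau_i\|^2\le\|g\|^2$, which is the claim. ∎

**Proof of Theorem 2.** Note that $\gamma\ge1$, since $w_0$ enters $x_1$ directly.

*Step 1: Exponential decay.* Let $\theta=1-1/(2\gamma)$. Connect the given controller to the plant $\theta x_{t+1}=Ax_t+Bu_t+w_t$, with both starting at rest. This is the original loop with disturbance $w_t+(1-\theta)x_{t+1}$. The signals up to time $N$ involve this disturbance only for $t<N$. So on every finite horizon,
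$$\|(x,u)\|\le\gamma\|(w,v)\|+\tfrac12\|x\|,$$
and the loop has gain at most $2\gamma$.

Multiplying all signals by $\theta^t$ recovers the original plant, now in feedback with a controller whose impulse response is $\theta^j$ times the given one. We use this controller, which has the same order. Its closed-loop impulse response from $(w,v)$ to $(x,u)$ satisfies $\|\Phi_j\|\le2\gamma\theta^j$. With $\rho=1-1/(4\gamma)\ge3/4$ and $G=8\gamma^2$, it follows that $\sum_j\rho^{-j}\|\Phi_j\|\le G$.

Feed this controller a signal $\hat z_t$ in place of $z_t=Cx_t$, and put $f_t=\hat z_t-z_t$. Then $f$ acts as sensor noise, and $x_0$ acts as a disturbance at time $-1$. Hence
$$\|(x,u)\|\le G\big(\|(x_0,w)\|+\|f\|\big). \tag{15}$$
Since $\|C\|\le1$, we can also write
$$z_t=d_t+\sum_{s<t}T_{t-s}f_s,\qquad \sum_{j\ge1}\rho^{-j}\|T_j\|\le G,\qquad \|d\|\le G\|(x_0,w)\|. \tag{16}$$
Finally, $\|z_t\|\le\|y_t\|+\|v_t\|$, so
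$$\|f_t\|\le\|y_t\|+\|\hat z_t\|+\|v_t\|. \tag{17}$$

*Step 2: The policy.* Let $W$ be the least positive integer such that $\Lambda=18G^2pW^{3/2}$ satisfies $4\Lambda\rho^{W/2}\le1$. Then $W=O(\gamma\log(2p\gamma))$.

Let $\mathbf T$ be the $pW\times pW$ matrix whose block $(j,l)$ is $\rho^{l-j}T_{j-l}$ for $0\le l<j<W$, and zero otherwise. Denote its rows by $\tau_{j,i}$. By Lemma 9, after scaling, there are $\sigma_j\in\{\pm1\}^p$ and $g=(g_0,\dots,g_{W-1})$ with
$$\sigma_{j,i}\langle\tau_{j,i},g\rangle\ge7G\sqrt W\,\|\tau_{j,i}\|,\qquad \|g\|\le7GpW^{3/2}\le\Lambda. \tag{18}$$

The policy updates $m_t=\max\{\rho m_{t-1},\ \|y_t\|+\|\hat z_t\|\}$, starting from $m_{-1}=0$, and runs in consecutive episodes. An episode starting at time $t_0$ stores $R=m_{t_0-1}$. At time $t=t_0+j$ it uses
$$\hat z_t=\sigma_j\odot y_t+R\rho^jg_j .$$
An *alarm* occurs at this step if $\|y_t\|>\Lambda R\rho^j$. The episode ends after an alarm or after step $j=W-1$, whichever comes first.

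*Step 3: Alarms require large disturbances.* Let $\omega_t=\max_{0\le s\le t}\rho^{t-s}(\|d_s\|+\|v_s\|)$. We claim that an alarm at $t=t_0+j$ implies $R\rho^j<\omega_t$.

Suppose that $\omega_t\le R\rho^j$. Then $\|d_s\|+\|v_s\|\le R\rho^{s-t_0}$ for $s\le t$. By (17) and the definition of $R$, we have $\|f_s\|\le2R\rho^{s-t_0}$ for $s<t_0$. Put
$$e_l=\rho^{-l}(\sigma_l\odot y_{t_0+l}-z_{t_0+l})\quad\text{for }0\le l\le j,$$
and $e_l=0$ for $j<l<W$. Splitting the sum in (16) at $t_0$ gives, for $l\le j$,
$$\rho^{-l}z_{t_0+l}=r_l+\big(\mathbf T(Rg+e)\big)_l,\qquad \|r_l\|\le R+2GR\le3GR. \tag{19}$$

We show by induction that $\|e_l\|\le7GR$. The row $\tau_{l,i}$ involves only blocks before $l$, so the induction hypothesis gives $|\langle\tau_{l,i},e\rangle|\le7GR\sqrt W\|\tau_{l,i}\|$. By (18) and (19),
$$\sigma_{l,i}\,\rho^{-l}z_{t_0+l,i}\ge-|r_{l,i}| .$$
For a sign $\sigma$ and a real number $z$, we have $\big|\sigma|z|-z\big|=2\max\{0,-\sigma z\}$. Hence $\|e_l\|\le2\|r_l\|+\rho^{-l}\|v_{t_0+l}\|\le7GR$, which completes the induction.

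Now (19) gives
$$\rho^{-j}\|y_t\|\le3GR+G(R\|g\|+7GR)+R\le\Lambda R .$$
So there is no alarm at time $t$, and the claim follows.

*Step 4: Bounding $m_t$.* At every step, $\|y_t\|+\|\hat z_t\|\le2\|y_t\|+\Lambda R\rho^j$. By induction within an episode, every step without an alarm therefore satisfies
$$m_t\le3\Lambda R\rho^j\le4\Lambda\rho^{j+1}m_{t_0-1}. \tag{20}$$
At an alarm we still have $\rho m_{t-1}\le3\Lambda R\rho^j$, and this is at most $3\Lambda\omega_t$ by Step 3. Then (16) and (17) give
$$\|y_t\|\le\omega_t+G(\rho m_{t-1}+\omega_t)\le5G\Lambda\omega_t,\qquad\text{and so}\qquad m_t\le11G\Lambda\omega_t. \tag{21}$$

Let $\Omega_t=\max_{0\le s\le t}\rho^{(t-s)/2}(\|d_s\|+\|v_s\|)$ and $\Omega_{-1}=0$. Then $\Omega_t\ge\omega_t$ and $\Omega_{t+j}\ge\rho^{j/2}\Omega_t$. At the last step of every episode,
$$m_t\le11G\Lambda\Omega_t .$$
If the episode ends in an alarm, this follows from (21). Otherwise, (20) and the choice of $W$ give $m_t\le\rho^{W/2}m_{t-W}$, and it follows by induction over episodes. Applying (20) once more gives $m_t\le44G\Lambda^2\Omega_t$ at all times. By (17), $\|f_t\|\le45G\Lambda^2\Omega_t$.

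*Step 5: Summation.* Bounding the maximum in $\Omega_t^2$ by a sum gives
$$\|\Omega\|\le(1-\rho)^{-1/2}(\|d\|+\|v\|)\le4G\sqrt\gamma\,\|(x_0,w,v)\| .$$
By (15), the gain is at most
$$181\,G^3\Lambda^2\sqrt\gamma=O\big(p^2\gamma^{35/2}\log^3(2p\gamma)\big)=O(p^3\gamma^{18}).$$
Besides the filter state, the policy stores only $m_t$, $R$ and $j$. ∎

**Remark 10.** The factor $p^3$ cannot be replaced by a power of $\log p$. For $\kappa=2$, the plants of Section 2.1 satisfy the hypothesis of Theorem 2 with $\gamma=7$ and $p=n$. They have $\gamma_\star\ge\exp\big(\frac15\sqrt{\log2\,\log p}\big)$.

**Remark 11.** It follows that $\gamma_\star<\infty$ if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable. For sufficiency, rescale the measurement and apply Theorem 2. For necessity, set $w=v=0$, so that (3) forces $x\in\ell_2$ for every $x_0$. This rules out a nondecaying uncontrollable mode. It also rules out a nondecaying unobservable mode, because two initial states that differ along such a mode receive the same inputs.

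### 3.2 Linear time-invariant controllers

**Proof of Proposition 3.** Suppose that such a controller exists. Take a real $\ell\ne0$ with $\ell^{\mathsf T}A=\lambda\ell^{\mathsf T}$. Consider two closed-loop trajectories, marked $\pm$, for which $\xi_t^\pm=\ell^{\mathsf T}x_t^\pm$ starts at $\xi_0^\pm=\pm1$. Both tend to zero, so the series
$$Y^\pm(s)=\sum_{t\ge0}y_t^\pm s^t,\qquad N^\pm(s)=\sum_{t\ge0}(\xi_{t+1}^\pm-\lambda\xi_t^\pm)s^t$$
converge for $|s|<1$. As formal power series, $N^\pm=\big(\sum_j\ell^{\mathsf T}BF_js^j\big)Y^\pm$. Hence
$$N^+(s)Y^-(s)=N^-(s)Y^+(s),\qquad |s|<1. \tag{22}$$
On the other hand,
$$sN^\pm(s)=(1-\lambda s)\sum_{t\ge0}\xi_t^\pm s^t\mp1\ \longrightarrow\ \mp1\qquad\text{as }s\uparrow1/\lambda.$$
For $\lambda=1$, this limit uses $\xi_t^\pm\to0$. Thus $N^+(s)<0<N^-(s)$ for $s$ slightly below $1/\lambda$. In particular, neither $Y^+$ nor $Y^-$ is the zero series. Their coefficients are nonnegative, so both are positive at such $s$. This contradicts (22). ∎

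## 4 Conclusion

For $\kappa$-regular plants and deterministic policies, we determined the worst-case optimal gain from magnitude measurements up to a constant factor in the exponent. At fixed $\kappa$ it is $\exp(\Theta(\sqrt{\log n}))$. For arbitrary stabilizable and detectable plants with $\|C\|\le1$, the optimal gain is at most polynomial in the signed optimum and the number of sensors.

Three questions remain open. First, the probes behind Theorem 1 come from an existence argument, and we do not give an efficient algorithm for that policy. Second, if only the signed gain is held fixed, the dependence on $p$ lies between the bounds of Remark 10 and Theorem 2. Third, the adversary in Proposition 4 anticipates the probe, so the lower bound does not cover randomized policies whose random choices are hidden from the disturbance.
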